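# Weisfeiler and Leman Forget Themselves: Graph Neural Networks Without a Self Term

Claude

*Autonomous unpublished manuscript*

## Abstract

On labeled graphs, the known simulations of the 1-dimensional Weisfeiler-Leman algorithm (1-WL) by graph neural networks (GNNs) let each node treat its own state separately from the states of its neighbors. Popular layers such as GCN and GIN-0 have no such self term. We determine exactly what these networks can distinguish. Their colorings can merge classes as well as split them, but always end up alternating between at most two partitions. These are the two sides of the stable 1-WL coloring of a bipartite double cover. In particular, if no two eigenvalues of the propagation matrix sum to zero, then depth fully replaces the self term. On $n$ nodes the limit is reached after $O(n^{5/2})$ layers. If the propagation matrix is nonsingular, $O(n\log^2 n)$ layers suffice, which is optimal up to the logarithmic factors.

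## Introduction

Morris et al. (2019) proved that GNNs with layers
$$f^{(t)}(v)=\sigma\Big(f^{(t-1)}(v)\,W_1^{(t)}+\sum_{w\in N(v)}f^{(t-1)}(w)\,W_2^{(t)}\Big)$$
can reproduce the colorings of the 1-WL. Their proof has two parts. For unlabeled graphs, they observe that the self term, governed by $W_1$, is redundant, and they use a refinement rule that looks only at the neighbors. For labeled graphs, they hand each node its label again in every layer.

What does the first rule compute on a labeled graph, if the labels are shown once and never again? The question matters beyond that proof. GCN (Kipf and Welling 2017) and GIN-0 (Xu et al. 2019) mix a node with its neighbors in one fixed sum, so they are rules of this kind on a graph with loops.

The usual analysis of the 1-WL does not apply. A node may lose its label in the first step, and a coloring need not refine its predecessor. The process is thus a walk on the exponentially large set of all partitions, with no evident reason to converge.

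**Present Work.** We show that it converges quickly, and we identify the limit. In the long run, only two things are lost: the component of the labels in the kernel of the propagation matrix, and the ability to combine labels that arrive along walks of different parity. Everything else is recovered. For example, if the matrix is nonsingular, then the colors eventually determine the labels again, although they may fail to do so for a linear number of layers.

**Key Contributions.**

1. We characterize the power of GNNs without a self term on all labeled graphs, both for nodes and for whole graphs.
2. We give a spectral condition under which they match the 1-WL. If the propagation matrix is merely nonsingular, a self term in the first layer is enough.
3. We bound the necessary depth by $O(n^{5/2})$ in general and by $O(n\log^2n)$ in the nonsingular case, and we give a linear lower bound.

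## Related Work

The correspondence between GNNs and the 1-WL is due to Morris et al. (2019) and Xu et al. (2019). Later simulations need far less width (Aamand et al. 2022; Bravo, Kozachinskiy, and Rojas 2024), and they keep the self term. Xu et al. remark that GIN-0 is slightly weaker than their general model, yet performs as well in experiments.

The closest work is that of Geerts, Mazowiecki, and Pérez (2021). They show that plain GCNs cannot simulate the 1-WL, and that an adjustable weight on a node's own feature repairs this. We leave the layer as it is and determine what depth alone achieves. We know of no earlier description of this limit on labeled graphs, and of no bound on the time needed to reach it.

The 1-WL stabilizes within $n-1$ rounds, which is tight (Kiefer and McKay 2020). Algebraic methods give strong bounds for the classical two-dimensional algorithm (Lichter, Ponomarenko, and Schweitzer 2019; Döring and Neuen 2026). All of these results concern chains of successively finer colorings, which we do not have. Our period bound recalls the theorem of Goles and Olivos (1980) on symmetric threshold networks, although the dynamics and the proof differ.

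We borrow three ideas. Stable colorings correspond to invariant subspaces (Godsil and Royle 2001). Gram determinants along matrix powers are familiar from the QR algorithm and the Toda lattice (Symes 1982). Comparing the size of an analytic determinant with its zeros is a standard device in transcendence theory; see Laurent (1994).

## Preliminaries

### Notation and Background

Let $(G,l)$ be a labeled undirected graph on $n\ge2$ nodes, with adjacency matrix $A$. We fix a real symmetric $n\times n$ *propagation matrix* $S$. For colorings $c$ and $c'$, we write $c\sqsubseteq c'$ if $c$ refines $c'$, and $c\equiv c'$ if they have the same classes.

The *partition space* of a coloring consists of the vectors in $\mathbb R^n$ that are constant on each class. Finer colorings have larger spaces, and an intersection of partition spaces is again one. We write $\langle\mathcal U\rangle$ for the least partition space containing a subspace $\mathcal U$, and $\mathbf 1_C$ for the indicator vector of a set $C$. The orthogonal projection onto the range of $S$ is denoted by $\pi$.

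### Weisfeiler-Leman Algorithm

Starting from $c^{(0)}=l$, the 1-WL computes
$$c^{(t)}(v)=\mathrm{HASH}\Big(c^{(t-1)}(v),\ \big(\textstyle\sum_{w\in C}S_{vw}\big)_C\Big),$$
where $C$ ranges over the classes of $c^{(t-1)}$ and HASH is injective. For $S=A$ and $S=A+I$ this is the usual algorithm. In general it is the 1-WL on the graph with edge weights $S$.

We denote the stable coloring by $c^*$. Its partition space $\mathcal V_*$ is the least $S$-invariant partition space containing that of $l$. We call the eigenvalues of $S$ on $\mathcal V_*$ the *quotient eigenvalues*. They form a subset of the spectrum of $S$.

The *forgetful 1-WL* starts from $\tilde c^{(0)}=l$ and omits the first argument:
$$\tilde c^{(t)}(v)=\mathrm{HASH}\Big(\big(\textstyle\sum_{w\in C}S_{vw}\big)_C\Big),$$
where $C$ now ranges over the classes of $\tilde c^{(t-1)}$. If $\mathcal V_t$ is the partition space of $\tilde c^{(t)}$, then
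$$\mathcal V_{t+1}=\langle S\mathcal V_t\rangle\subseteq\mathcal V_*. \tag{1}$$

### Graph Neural Networks

A *forgetful GNN* starts from features $f^{(0)}(v)$ that depend only on $l(v)$, and computes
$$f^{(t)}(v)=g_t\Big(\sum_wS_{vw}f^{(t-1)}(w)\Big)$$
with arbitrary functions $g_t$. It is *basic* if $g_t(y)=\sigma(yW^{(t)}+b^{(t)})$, where $\sigma$ is the sign function or the ReLU. It has at least one layer, and it represents a graph by the sum of the features in its last layer.

The choice $S=A$ gives the layer of Morris et al. with $W_1=0$. The choice $S=A+I$ gives GIN-0, and the symmetrically normalized version of $A+I$ gives GCN with biases.

## Relationship Between 1-WL and Forgetful GNNs

At each fixed depth, the argument of Morris et al. carries over. As in their theorem, the weights may depend on the graph.

**Proposition 1.** *Every forgetful GNN satisfies $\tilde c^{(t)}\sqsubseteq f^{(t)}$ for all $t$. With one-hot labels, some basic forgetful GNN of width at most $n$ satisfies $\tilde c^{(t)}\equiv f^{(t)}$ for all $t$, and the columns of its $t$-th feature matrix span $\mathcal V_t$.*

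It remains to understand the sequence $\tilde c^{(t)}$. Let $F$ be the matrix whose rows are the one-hot labels. The *labeled double cover* $\widehat G$ has node set $V(G)\times\{0,1\}$, with an edge of weight $S_{vw}$ between $(v,0)$ and $(w,1)$. The node $(v,0)$ is labeled with row $v$ of $\pi F$, and all nodes $(v,1)$ share one new label. If $S$ is nonsingular, side $0$ simply carries the labels $l$. Let $\hat c$ be the stable coloring that the ordinary 1-WL computes on $\widehat G$.

**Theorem 2.** *For all $t\ge1$ we have $\hat c(\,\cdot\,,t\bmod2)\sqsubseteq\tilde c^{(t)}$. Moreover, there is a $T\ge1$ such that*
$$\tilde c^{(t)}\equiv\hat c(\,\cdot\,,t\bmod 2)\qquad\text{for all }t\ge T.$$

So every distinction made in some layer $t\ge1$ reappears in all sufficiently late layers of the same parity. We call the least such $T$ the *settling time*.

**Corollary 3.** *Some forgetful GNN distinguishes two labeled graphs $G$ and $H$ if and only if the 1-WL distinguishes $\widehat G$ and $\widehat H$.*

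**Corollary 4.** *Suppose that $0$ is not a quotient eigenvalue.*

1. *For all even $t\ge T$, we have $\tilde c^{(t)}\sqsubseteq l$.*
2. *If no two quotient eigenvalues sum to zero, then $\tilde c^{(t)}\equiv c^*$ for all $t\ge T$.*
3. *Started from $c^{(1)}$ instead of $l$, the forgetful 1-WL converges to $c^*$.*

By the last statement, a self term in the first layer suffices whenever $S$ is nonsingular.

### Shortcomings of Forgetful GNNs

Both spectral obstructions occur on the 4-cycle.

- Let $S=A$, which is singular, and label the cycle $a,a,b,b$. Every node sees one $a$ and one $b$, so all later colorings are constant.
- Let $S=A+I$, whose eigenvalues are $3,1,1,-1$. Every node sees all nodes except its antipode, so each step moves the color classes to their antipodes. For the labels $a,b,b,b$, the period is exactly two. Likewise, no GIN-0 or GCN distinguishes the cycle labeled $a,a,b,b$ from the cycle labeled $a,b,a,b$.

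The symmetry of $S$ cannot simply be dropped. On a union of directed cycles of distinct odd prime lengths, each with one marked node, the period is the product of the lengths.

## Depth of Forgetful GNNs

Our main technical result bounds the settling time. Its constants are absolute, and in particular independent of the entries and eigenvalues of $S$.

**Theorem 5.** *The settling time is $O(n^{5/2})$. If $0$ is not a quotient eigenvalue, it is $O(n\log^2n)$.*

Thus all three conclusions of Corollary 4 take effect after $O(n\log^2n)$ layers. Linear depth can be necessary even for recovering the labels.

**Proposition 6.** *For every $n$ divisible by 4, there is a labeled $n$-node path such that $S=A$ is nonsingular and two nodes with different labels have the same color for all $1\le t<n/2$. Hence $T\ge n/2-1$.*

We outline the proof of Theorem 5 for nonsingular $S$. The number of classes then never decreases, so we must bound the length of a *plateau*, during which the partition changes but gains no class. On a plateau the partition space is moved by powers of $S$, and the logarithm of its volume is a convex function of time. Integrality limits how much this function can bend. On the other hand, changing partitions produce many zeros of an associated entire function, and these force it to bend.

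Plateaus can indeed be arbitrarily long; see Example 12 in the appendix.

### The $k$-dimensional Case

The $k$-GNN of Morris et al., with both local and global neighbors, is a GNN on the Johnson graph of all $k$-sets, labeled by isomorphism types. The spectrum of this graph does not depend on the edges of $G$.

**Proposition 7.** *Let $n\ge4k-1$ and $m=\binom nk$. On every labeled $n$-node graph, some $k$-GNN with biases and with $W_1=0$ computes the stable coloring of the set-based $k$-WL in $O(m\log^2m)$ layers.*

## Conclusion

Without a self term, GNNs have exactly the power of the 1-WL on a double cover with projected labels. In the absence of two spectral obstructions, this is the power of the 1-WL itself, and near-linear depth attains it. These results concern expressiveness and make no claim about training. We leave open whether the settling time is always $O(n)$. For singular propagation matrices, our upper and lower bounds are still polynomially far apart.

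# Appendix

We prove the results in the order in which they were stated. Logarithms are natural unless a base is given.

## Proof of Proposition 1

Let $F^{(t)}$ be the feature matrix in layer $t$. If the columns of $F^{(t-1)}$ lie in $\mathcal V_{t-1}$, then those of $SF^{(t-1)}$ lie in $\mathcal V_t$. Applying $g_t$ to each row preserves this. The first claim follows by induction.

Now suppose that the columns of $F^{(t-1)}$ span $\mathcal V_{t-1}$. Then two rows of $SF^{(t-1)}$ agree exactly if their nodes have the same color under $\tilde c^{(t)}$. Choose a vector $z$ such that $SF^{(t-1)}z$ takes distinct values $y_1<\dots<y_r$ on the $r$ classes, and choose thresholds $\theta_1<y_1<\theta_2<\dots<\theta_r<y_r$. Let $W^{(t)}$ consist of $r$ copies of $z$, and let $b^{(t)}=-(\theta_1,\dots,\theta_r)$.

For the ReLU, the matrix $(\sigma(y_i-\theta_j))_{ij}$ is triangular with positive diagonal. For the sign function, it becomes so after adding its first column to the others. Hence the columns of $F^{(t)}$ span $\mathcal V_t$. ∎

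## Proof of Theorem 2

The labels of $\widehat G$ separate its two sides. So the partition space of $\hat c$ is $\mathcal P\oplus\mathcal Q$, where $(\mathcal P,\mathcal Q)$ is the least pair of partition spaces satisfying
$$\pi\mathcal V_0\subseteq\mathcal P,\qquad S\mathcal P\subseteq\mathcal Q,\qquad S\mathcal Q\subseteq\mathcal P. \tag{2}$$
Since $S=S\pi$, we have $\mathcal V_1\subseteq\mathcal Q$. By (1) and induction, $\mathcal V_t\subseteq\mathcal Q$ for odd $t$ and $\mathcal V_t\subseteq\mathcal P$ for even $t\ge2$. This is the first claim.

There are finitely many partitions, so $(\mathcal V_t)$ is eventually periodic. Let $2p>0$ be a period, and let $s\ge2$ be any even time in the periodic part. By (1),
$$S^{2p}\mathcal V_s\subseteq\mathcal V_s,\qquad S^s\mathcal V_0\subseteq\mathcal V_s,\qquad S^{2p-1}\mathcal V_{s+1}\subseteq\mathcal V_s .$$
The matrix $S$ is diagonalizable with real eigenvalues $\lambda$, and $\lambda^{2p}$ determines $\lambda^2$. So $S^2$ is a polynomial in $S^{2p}$, and $\mathcal V_s$ is invariant under all polynomials in $S^2$.

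By interpolation at the squares of the nonzero eigenvalues, there are polynomials $\alpha$ and $\beta$ with
$$\pi=\alpha(S^2)S^s,\qquad S=\beta(S^2)S^{2p-1}.$$
Hence $\pi\mathcal V_0\subseteq\mathcal V_s$ and $S\mathcal V_{s+1}\subseteq\mathcal V_s$. Thus $(\mathcal V_s,\mathcal V_{s+1})$ satisfies (2), and by minimality and the first claim it equals $(\mathcal P,\mathcal Q)$. ∎

## Proofs of Corollary 3 and Corollary 4

*Proof of Corollary 3.* Work in the disjoint union of $G$ and $H$. There $\pi$ is block diagonal, so the labeled double cover is the union of $\widehat G$ and $\widehat H$. Put $x=\mathbf 1_{V(G)}-\mathbf 1_{V(H)}$.

By Proposition 1, some network of depth $t$ distinguishes the graphs if and only if $x\not\perp\mathcal V_t$. By Theorem 2, this holds for some $t\ge1$ if and only if $x\not\perp\mathcal P$ or $x\not\perp\mathcal Q$. The latter says that some class of $\hat c$ has different sizes in $\widehat G$ and $\widehat H$. ∎

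*Proof of Corollary 4.* By assumption, $S$ is bijective on $\mathcal V_*$, so $\pi$ is the identity there. Hence $\mathcal V_0\subseteq\mathcal P$, which proves (1). Also $\mathcal P,\mathcal Q\subseteq\mathcal V_*$, by minimality.

In (2), squaring is injective on the quotient eigenvalues, so on $\mathcal V_*$ the matrix $S$ is a polynomial in $S^2$. The space $\mathcal P$ is $S^2$-invariant, hence $S$-invariant, hence equal to $\mathcal V_*$. Then $\mathcal Q\supseteq S\mathcal P=\mathcal V_*$.

In (3), the new initial coloring has the same stable space $\mathcal V_*$. Its pair $(\mathcal P',\mathcal Q')$ satisfies $\mathcal V_0+S\mathcal V_0\subseteq\mathcal P'$, and therefore $S\mathcal V_0\subseteq\mathcal P'\cap\mathcal Q'$. This intersection is an $S$-invariant partition space inside $\mathcal V_*$. It is also invariant under the inverse of $S$ on $\mathcal V_*$, so it contains $\mathcal V_0$. Thus $\mathcal P'=\mathcal Q'=\mathcal V_*$. ∎

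## Proof of Theorem 5

We first reduce the theorem to a bound on the length of plateaus. We then treat arbitrary propagation matrices, and finally the nonsingular case.

### Plateaus and Volumes

Put $\mathcal U_t=S\mathcal V_t$. Then $\mathcal U_t\subseteq\mathcal V_{t+1}$, so $S\mathcal U_t\subseteq\mathcal U_{t+1}$. A symmetric matrix is injective on its range, so $\dim\mathcal U_t$ never decreases. If $\mathcal U_t=\mathcal U_{t+2}$, then $\mathcal V_{t+1}=\mathcal V_{t+3}$, and hence $T\le t+1$.

A *plateau of length $L\ge1$* is an interval $[t_0,t_0+2L+1]$ on which $\dim\mathcal U_t$ is constant and for which $\mathcal U_{t_0}\ne\mathcal U_{t_0+2}$. The dimension takes at most $n+1$ values. It therefore suffices to prove that $L=O(n^{3/2})$ in general, and that $L=O(\log^2n)$ if $0$ is not a quotient eigenvalue.

Fix a plateau. For $0\le j\le L$, put
$$X_j=\mathcal U_{t_0+2j},\qquad Y_j=\mathcal V_{t_0+2j+1}.$$
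The matrix $M=S^2+I-\pi$ is positive definite and agrees with $S^2$ on the range of $S$. Within the plateau we have $\mathcal U_{t+1}=S\mathcal U_t$. Hence $X_j=M^jX_0$, and so $X_j\ne X_{j+1}$ for all $j<L$. Moreover, $SY_j=SX_j$ and $X_j\subseteq Y_j$, which gives the orthogonal decomposition
$$Y_j=X_j\oplus(Y_j\cap\ker S). \tag{3}$$

For a complex matrix $B$, let $\operatorname{vol}B=\det(B^*B)^{1/2}$. Take a real matrix $B$ whose columns form a basis of $X_0$, and define
$$\varphi(x)=\log\operatorname{vol}(M^xB)\qquad(x\in\mathbb R).$$
Another basis changes $\varphi$ only by a constant. By the Cauchy-Binet formula in an orthonormal eigenbasis of $M$, the function $e^{2\varphi}$ is a positive combination of real exponentials. So $\varphi$ is smooth and convex. For $a<b$, put
$$d(a,b)=\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big)=\int_a^b\min(x-a,b-x)\,\varphi''(x)\,dx. \tag{4}$$

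The product of the cosines of the principal angles between $X_i$ and $X_j$, for $i<j$, is
$$\frac{\det(B^\top M^{i+j}B)}{\operatorname{vol}(M^iB)\operatorname{vol}(M^jB)}=e^{-d(i,j)}. \tag{5}$$
In particular, none of these cosines is zero. From (4) we also get
$$d(a,b)\le\frac{b-a}2\int_a^b\varphi'',\qquad d(0,L)\ge\frac L3\int_{L/3}^{2L/3}\varphi''. \tag{6}$$

### Arbitrary Propagation Matrices

The second part of the next lemma is the standard diameter bound on a spectral gap (Chung 1997).

**Lemma 8.** *Let $\Pi$ and $\Pi'$ be the orthogonal projections onto two partition spaces.*

1. *The product of the nonzero singular values of $\Pi\Pi'$ is at least $\prod_C|C|^{-1/2}$, where $C$ ranges over the sets that are classes of exactly one of the two partitions.*
2. *Every singular value smaller than $1$ is at most $1-1/(2n^2)$.*

*Proof.* The nonzero singular values are those of the matrix with entries $|C\cap D|/\sqrt{|C||D|}$, indexed by the classes $C$ and $D$ of the two partitions. A common class contributes a $1\times1$ block equal to $1$. Delete these blocks, and let $k$ be the rank of the remaining matrix. The product of its nonzero singular values is at least the absolute value of any $k\times k$ minor. A nonzero minor is a nonzero integer divided by the square root of a product of class sizes. This proves the first part.

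For the second part, form the bipartite *overlap multigraph* on the classes of the two partitions, with $|C\cap D|$ edges between $C$ and $D$. It has $n$ edges. A singular value $\mu\in(0,1)$ is an eigenvalue of the random walk on one of its components. Take an eigenfunction $f$ on that component with $\max|f|=1$. Then
$$1-\mu=\frac{\sum_{\text{edges }CD}(f(C)-f(D))^2}{\sum_C\deg(C)f(C)^2}.$$
Since $\sum_C\deg(C)f(C)=0$, the function changes by at least $1$ along some path of at most $n$ edges. By the Cauchy-Schwarz inequality, the numerator is at least $1/n$. The denominator is at most $2n$. ∎

**Lemma 9.** *Every plateau has length $O(n^{3/2})$.*

*Proof.* After shortening the plateau, we may assume that $L=3m$. By (3), the projections onto the $Y_j$ respect the decomposition of $\mathbb R^n$ into the range and the kernel of $S$. So the cosines between $X_i$ and $X_j$ occur, with multiplicity, among the nonzero singular values in Lemma 8 for $Y_i$ and $Y_j$.

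All these singular values are at most $1$, and $\log|C|\le|C|/2$. Hence (5) and Lemma 8 give
$$d(0,L)\le\frac n2,\qquad d(j,j+1)\ge\frac1{2n^2}.$$
By (6), we get $\int_j^{j+1}\varphi''\ge n^{-2}$, and then $m^2/n^2\le n/2$. ∎

This proves the first bound of Theorem 5.

### The Nonsingular Case

Assume now that $0$ is not a quotient eigenvalue. By (1) and (3), each $X_j$ equals $Y_j$. So it is the partition space of a partition $\mathcal C_j$, and all these partitions have the same number $r$ of classes. The number
$$\rho=r-\dim(X_j\cap X_{j+1})\ge1$$
does not depend on $j$, because $X_j\cap X_{j+1}=M^j(X_0\cap X_1)$. We bound the bending of $\varphi$ from above and from below, both times in proportion to $\rho$.

**Lemma 10.** *We have $d(0,L)\le2\rho L\log n$.*

*Proof.* The overlap multigraph of $\mathcal C_j$ and $\mathcal C_{j+1}$ has $\dim(X_j\cap X_{j+1})=r-\rho$ components. The matrix $(|C\cap D|)$ has one block for each component. It is nonsingular by (5), so all blocks are square. Their orders $k_1,k_2,\dots$ satisfy $\sum(k_i-1)=\rho$, so the blocks of order at least two have total order at most $2\rho$. Blocks of order one are common classes.

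Thus at most $2\rho$ classes disappear in each step. Consequently, at most $4\rho L$ sets are classes of exactly one of $\mathcal C_0$ and $\mathcal C_L$. Now apply (5) and the first part of Lemma 8. ∎

**Lemma 11.** *Let $h=\lceil16\log_2(2n)\rceil$. For every integer $j$ with $0\le j\le L-h$,*
$$\int_{j-2h}^{j+3h}\varphi''\ \ge\ \frac{\rho}{3472}.$$

*Proof.* Shift time so that $j=0$, and denote the integral by $\Phi$. We construct an entire function with many zeros in $\{0,\dots,h\}$ and apply Jensen's formula.

**Step 1: Following the classes.** For $0\le t<h$ and $C\in\mathcal C_t$, let $\eta_t(C)$ be the squared distance of $\mathbf 1_C/\sqrt{|C|}$ from $X_{t+1}$. The sum of these numbers over $C$ is the sum of the squared sines of the principal angles between $X_t$ and $X_{t+1}$. Since $\sin^2\theta\le-\log\cos^2\theta$, equations (5) and (6) give
$$\sum_{t<h}\sum_{C\in\mathcal C_t}\eta_t(C)\le2\sum_{t<h}d(t,t+1)\le\Phi. \tag{7}$$

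Let $C^+$ be the union of all $D\in\mathcal C_{t+1}$ with $|C\cap D|>|D|/2$. For distinct $C\in\mathcal C_t$ these sets are disjoint, and
$$|C\triangle C^+|=\sum_D\min(|C\cap D|,|D\setminus C|)\le2\sum_D\frac{|C\cap D|\,|D\setminus C|}{|D|}=2\eta_t(C)|C|. \tag{8}$$

Let $R_1(0),\dots,R_r(0)$ be the classes of $\mathcal C_0$. Define $R_i(t+1)$ as the union of the sets $C^+$ over all classes $C\subseteq R_i(t)$ of $\mathcal C_t$. At each time $t$, the sets $R_i(t)$ are pairwise disjoint unions of classes. Put
$$\eta_i=\sum_{t<h}\ \sum_{C\in\mathcal C_t,\ C\subseteq R_i(t)}\eta_t(C),\qquad K_i=\bigcap_{t=0}^hR_i(t).$$
By (7), we have $\sum_i\eta_i\le\Phi$. By (8), we have $|R_i(t)|\le e^{2\eta_i}|R_i(0)|$. If $\eta_i\le1/8$, it follows that
$$\sum_{t<h}|R_i(t)\triangle R_i(t+1)|\le2\eta_ie^{2\eta_i}|R_i(0)|\le3\eta_i|R_i(0)|.$$
Every node of $R_i(t)\setminus K_i$ lies in one of these symmetric differences. For such $i$, we therefore have
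$$|K_i|\ge\tfrac58|R_i(0)|>0,\qquad|R_i(t)|\le e^{5\eta_i}|K_i|\quad(0\le t\le h). \tag{9}$$

Call $i$ *good* if $\eta_i\le1/8$ and $R_i(1)$ is a single class. The first condition fails for $b\le8\Phi$ indices. The other $r-b$ sets $R_i(1)$ are nonempty and disjoint, and there are only $r$ classes. So at most $b$ of them contain more than one class. Hence all but at most $16\Phi$ indices are good.

**Step 2: Choosing nodes that move.** At least $\rho$ of the vectors $\mathbf 1_{R_i(0)}$ lie outside $X_1$. So at least $\rho-16\Phi$ good indices satisfy $R_i(0)\ne R_i(1)$. For each of them, pick $v_i\in R_i(0)\triangle R_i(1)$ and $w_i\in K_i$. Let $y_i(t)$ be $1$ if $v_i\in R_i(t)$, and $0$ otherwise.

Since $y_i(0)\ne y_i(1)$, there is an $s\in\{0,1\}$ such that $y_i(t)\ne y_i(s)$ for at least half of all $t\in\{0,\dots,h\}$. Fix an $s$ that works for at least half of the indices, and discard the other indices.

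A *conflict* is a triple $(i,k,t)$ with $i\ne k$ and $v_i\in R_k(t)$. Each pair $(i,t)$ belongs to at most one conflict. The conflicts at time $s$ thus form a digraph of out-degree at most one, which is 3-colorable. Keeping a largest color class leaves $q$ indices with no conflict among them at time $s$, where
$$\rho\le16\Phi+6q. \tag{10}$$

For a subset $J$ of these $q$ indices, call a pair $(k,t)\in J\times\{0,\dots,h\}$ *useful* if $y_k(t)\ne y_k(s)$ and there is no conflict $(i,k,t)$ with $i\in J$. Include each index in $J$ independently with probability $1/4$. In expectation, at least $q(h+1)/8$ pairs satisfy the first condition, and at most $q(h+1)/16$ conflicts have both indices in $J$. Each conflict spoils at most one pair. We may therefore fix a set $J$ with at least $q(h+1)/16$ useful pairs.

**Step 3: An auxiliary determinant.** Define an $r\times n$ matrix $Z$ with one row for each class $C\in\mathcal C_s$:

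- if $C=R_i(s)$ with $i\in J$, the row is $\mathbf 1_{\{v_i\}}-(1-y_i(s))\mathbf 1_{\{w_i\}}$;
- if $C=R_i(s)$ with $i$ good and $i\notin J$, the row is $\mathbf 1_{K_i}/\sqrt{|K_i|}$;
- otherwise, the row is $\mathbf 1_C/\sqrt{|C|}$.

There are at most $16\Phi$ rows of the third kind. Let $E$ be the matrix with columns $\mathbf 1_C$ for $C\in\mathcal C_s$. Normalize $\varphi$ by taking $B=M^{-s}E$, and define the entire function
$$g(z)=\det(ZM^{z-s}E).$$

*An upper bound.* Rows of the first kind have norm at most $\sqrt2$, and all other rows have norm $1$. Purely imaginary powers of $M$ are unitary. The Cauchy-Binet formula, with the inequalities of Cauchy-Schwarz and Hadamard, yields
$$|g(z)|\le\operatorname{vol}(Z^\top)\operatorname{vol}(M^{z-s}E)\le2^{q/2}e^{\varphi(\operatorname{Re}z)}. \tag{11}$$

*A lower bound at $s$.* In $ZE$, a row of the second or third kind has just one nonzero entry. It lies on the diagonal and equals $\sqrt{|K_i|}$ or $\sqrt{|C|}$, respectively. The $J\times J$ block is diagonal because there are no conflicts at time $s$, and its diagonal entries are $2y_i(s)-1=\pm1$. Since $e^{\varphi(s)}=\prod_{C\in\mathcal C_s}\sqrt{|C|}$, inequality (9) gives
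$$|g(s)|\ge e^{\varphi(s)}\,e^{-5\Phi/2}\,n^{-q/2}. \tag{12}$$

*Zeros.* Let $(k,t)$ be useful, and consider the vector $\mathbf 1_{R_k(t)}\in X_t$.

- Row $k$ maps it to $y_k(t)-1+y_k(s)=0$.
- Every other row $i\in J$ annihilates it, because $v_i\notin R_k(t)$ and $w_i\in R_i(t)$.
- Every row of the second kind annihilates it, because $K_i\subseteq R_i(t)$.

Suppose that $u_t$ pairs are useful at time $t$. Their vectors have disjoint nonempty supports, so $\dim(X_t\cap\ker Z)\ge u_t-16\Phi$. The columns of $M^{t-s}E$ form a basis of $X_t$, so this dimension is the corank of $ZM^{t-s}E$. The determinant of an analytic matrix function vanishes at least to the order of the corank. Counted with multiplicity, $g$ therefore has at least
$$(h+1)(q/16-16\Phi)$$
zeros in $\{0,\dots,h\}$.

**Step 4: Jensen's formula.** Consider the circle of radius $2h$ around $s$. By Jensen's formula, the mean of $\log|g|$ on this circle exceeds $\log|g(s)|$ by $\sum_\zeta\log(2h/|\zeta-s|)$, where $\zeta$ ranges over the zeros inside. Each zero found above contributes at least $\log2$.

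Pair the points of the circle whose real parts are $s+x$ and $s-x$. By (4) and (6), the mean of $\varphi(\operatorname{Re}z)-\varphi(s)$ is at most $\frac12d(s-2h,s+2h)\le h\Phi$. Together with (11) and (12), this gives
$$(h+1)\Big(\frac q{16}-16\Phi\Big)\log2\ \le\ \frac q2\log(2n)+\Big(h+\frac52\Big)\Phi.$$
Divide by $(h+1)\log2$. By the choice of $h$, the right-hand side becomes at most $q/32+2\Phi$. Hence $q\le576\Phi$, and (10) yields $\rho\le3472\Phi$. ∎

*Proof of the second bound of Theorem 5.* If $L<15h$, there is nothing to prove. Otherwise, shorten the plateau by less than $15h$ so that $L=15mh$. Its middle third consists of $m$ intervals of length $5h$, and Lemma 11 applies to each of them. By (6) and Lemma 10,
$$\frac L3\cdot\frac{m\rho}{3472}\ \le\ d(0,L)\ \le\ 2\rho L\log n.$$
Thus $m=O(\log n)$ and $L=O(\log^2n)$. ∎

For weighted graphs, the length of a plateau cannot be bounded by a constant.

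**Example 12.** Let $m\ge1$ and $\varepsilon=(m+1)^{-2}$. As nodes, take copies of the points $x\in\{\pm1\}^{\{0,\dots,m\}}$, in numbers proportional to the positive rationals
$$1+\sum_{i<j}\varepsilon^{(i-j)^2}x_ix_j.$$
Regard the coordinates $x_j$ as vectors indexed by the nodes. They are linearly independent and orthogonal to the all-ones vector $\mathbf 1$. The vectors $y_j=\varepsilon^{-2j^2}x_j$ satisfy $y_i^\top y_j=n\varepsilon^{-(i+j)^2}$, which depends only on $i+j$. So the linear map given by $\mathbf 1\mapsto\mathbf 1$ and $y_j\mapsto y_{j+1}$ for $j<m$ is symmetric on its domain, and it extends to a symmetric matrix $S$. With the labels $x_0$, we get $\tilde c^{(t)}\equiv x_t$ for all $t\le m$. These are $m+1$ different partitions with two classes each.

## Proofs of Proposition 6 and Proposition 7

*Proof of Proposition 6.* Label the path $1,\dots,n$ periodically by $a,a,b,b$. Its adjacency matrix is nonsingular because $n$ is even. Every inner node has one neighbor of each label. By induction, the nodes $t+1,\dots,n-t$ have a common color at each time $t\ge1$. For $t<n/2$, these include the nodes $n/2$ and $n/2+1$, whose labels differ. By Corollary 4, these two nodes have different colors at every even time $t\ge T$. Hence $T\ge n/2-1$. ∎

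*Proof of Proposition 7.* The Johnson graph has the eigenvalues $\theta_j=(k-j)(n-k-j)-j$ for $0\le j\le k$, and they decrease with $j$ (Brouwer, Cohen, and Neumaier 1989, Section 9.1). Here $\theta_k=-k$ and $\theta_{k-1}=n-3k+2>k$. So no eigenvalue is zero, and no two sum to zero. The set-based $k$-WL is the 1-WL on this graph, labeled by isomorphism types. The claim follows from Proposition 1, Corollary 4, and Theorem 5. ∎
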